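# A Square-Root Law for Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

How long must an explanation be for a decision maker to act almost as well as if she understood the process being explained? We study bounded outcomes with $K$ covariates whose distribution is within a constant factor of a product of positive Lipschitz densities. For theories whose restrictions pass to increasing line segments, such as monotonicity and quasi-concavity, we prove a dichotomy. Either some accuracy is unattainable at any finite length, even with one covariate, or each fixed accuracy is attained by a regression with interactions of order $O(\sqrt K)$ and length $\exp(O(\sqrt K\log K))$. That regression serves every ambiguity-averse decision maker with uniformly integrable priors, under unknown but bounded sample selection. A theory of continuous outcomes is in the second case if it ignores the outcome's units and a finite, imprecisely measured data set with one covariate could refute it. If the theory admits all increasing functions, every sufficiently accurate explanation has length $\exp(\Omega(\sqrt K))$.

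JEL classification: C14, C50, D81

Keywords: explanations, shape restrictions, least squares, ambiguity, curse of dimensionality

## 1 Introduction

A decision maker who cannot understand her environment may still know something about its shape. A lender may believe that better credit records never make default more likely. A policymaker may believe that the people who benefit from a program form a convex set. A regulator may know that a large AI system does not reverse its verdict many times as an application improves steadily. How much does knowledge of this kind shorten the explanation that she needs?

Yang, Yoder and Zentefis (2026), henceforth YYZ, provide a framework for the question. They value an explanation by the payoff that a decision maker (DM) can guarantee across all data generating processes (DGPs) that would have produced it. With unrestricted DGPs, they find that the guarantees from regression can be destroyed by ambiguity aversion or by sampling error. They conclude that regression needs help from theory, and ask which assumptions on the DGP or the sample provide it.

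An answer has to account for length. A regression with an indicator for every combination of $K$ binned covariates has exponentially many coefficients, and is hardly a simplification. We therefore ask how the length of a nearly perfect explanation grows with $K$, and how that growth depends on the theory.

We consider *hereditary* theories. Suppose that each covariate rises linearly with a single index, or stays fixed. The outcome is then a function of that index, and we require this function to satisfy the one-covariate version of the theory. Monotonicity, concavity, quasi-concavity and supermodularity are all hereditary. Outcomes are bounded, and the sample is within a constant factor of a population of independent covariates with positive Lipschitz densities.

Our main result is that such theories fall into two classes (Theorem 1). In the first, some accuracy is beyond every explanation of finite length, even when $K=1$. In the second, ordinary least squares (OLS) attains any fixed accuracy with interactions among only $O(\sqrt K)$ covariates at a time. Its length is $\exp(O(\sqrt K\log K))$. So a hereditary theory that makes one covariate explainable can never require length $2^K$, or even $\exp(K^{0.51})$, with $K$ covariates. The same report nearly determines the payoff of every policy, for every DM with uniformly integrable priors. Nobody needs to know the sample's selection weights.

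Little is needed to reach the second class. For continuous outcomes, it is enough that the theory ignores the outcome's units and could be refuted by a finite, imprecisely measured data set with one covariate (Theorem 2). If the restrictions hold along lines in all directions, the conclusion also holds for normal covariates with arbitrary nonsingular covariance (Theorem 3).

The square root cannot be improved. If the theory admits all increasing functions, every sufficiently accurate explanation has length $\exp(\Omega(\sqrt K))$, whether it is a regression, a neural network or anything else (Theorem 4). It follows that *all* falsifiable ordinal restrictions along increasing segments that admit linear outcomes require the same length, up to a logarithm in the exponent (Corollary 1).

Square-root bounds are known for particular classes. Bshouty and Tamon (1996) proved one for monotone Boolean functions. Klivans, O'Donnell and Servedio (2008) proved one for convex sets under a normal distribution, by a different argument. Our results show that neither order nor convexity is needed for the exponent. Compactness along line segments is enough.

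**Outline** Section 2 sets up the problem. Section 3 gives the upper bounds, and Section 4 asks when shorter explanations exist. Sections 5 and 6 discuss the results and earlier work, and Section 7 concludes. Proofs follow the references.

## 2 Setting

**Actions and Outcomes** There are $M\ge2$ actions and $K$ covariates $x\in[0,1]^K$. Action $a$ yields the outcome $y_a(x)\in[0,1]$. Write $y=(y_1,\dots,y_M)$. A *policy* $\pi$ is a Borel map from covariates to distributions over actions.

**Populations and Samples** Fix $\rho\ge1$. For each $K$, the *reference population* is a product $\nu=\nu_1\otimes\dots\otimes\nu_K$. Each $\nu_i$ has a density that lies in $[1/\rho,\rho]$ and has Lipschitz constant at most $\rho$. A *sample* is any distribution $Q$ with $1/\rho\le dQ/d\nu\le\rho$. The DM does not know $Q$. The numbers $\rho$ and $M$ stay fixed as $K$ grows.

**Decision Makers** The DM has a nonempty set $\mathcal M$ of priors over covariates, as in Gilboa and Schmeidler (1989). Her payoff and her full-information benchmark are
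$$V(y,\pi)=\inf_{\mu\in\mathcal M}\mathbb E_\mu[\pi\cdot y],\qquad \overline V(y)=\sup_\pi V(y,\pi).$$
We assume that her priors are *uniformly integrable*. That is, there is a nondecreasing function $\kappa$, independent of $K$, with $\kappa(\delta)\to0$ as $\delta\to0$ and
$$\mathbb E_\mu[u]\le\kappa(\mathbb E_\nu[u])\quad\text{for all }\mu\in\mathcal M\text{ and all Borel }u\text{ with }0\le u\le1.$$
The *utilitarian* has $\mathcal M=\{\nu\}$ and $\kappa(\delta)=\delta$. A DM who cares about the worst-off tenth of the population has $\kappa(\delta)=10\delta$. Relative-entropy balls of fixed radius around $\nu$ also qualify.

**Theories** Let $x\ne x'$ with $x\le x'$ in every coordinate. The *profile* of a function $u$ along this increasing segment is
$$g(t)=u\big(x+t(x'-x)\big),\qquad t\in[0,1].$$
A *theory* is a sequence $\mathcal T=(\mathcal T_K)_{K\ge1}$, where $\mathcal T_K$ is a nonempty set of Borel functions $[0,1]^K\to[0,1]$. It is *hereditary* if, for every $K$, every profile of every member of $\mathcal T_K$ belongs to $\mathcal T_1$. A *DGP* is a pair $f=(Q,y)$ with each $y_a\in\mathcal T_K$.

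**Example 1 (Lending).** Each outcome is increasing in every covariate. Then every profile is increasing. Throughout, "increasing" is meant weakly.

**Example 2 (Program Eligibility).** Each outcome is quasi-concave. Then every profile is single-peaked.

**Example 3 (Auditing a Classifier).** Each outcome is a binary verdict that switches at most $J$ times along any increasing segment. Nothing is assumed about the size or architecture of the system that produces it.

**Explainers** An *explainer* $\Gamma$ maps DGPs to reports, and a *decision rule* $\alpha$ maps reports to policies. The *length* of $\Gamma$ is the base-two logarithm of its number of possible reports.

Divide the range of each covariate into $n$ equal bins. Let $\Phi_{D,n}$ be the span of all products of at most $D$ bin indicators, so that
$$\dim\Phi_{D,n}\le(Kn+1)^D. \tag{1}$$
The *OLS explainer* $\Gamma_{D,n}$ reports, for each action, the projection of $y_a$ onto $\Phi_{D,n}$ in $L^2(Q)$. We call $D$ its *interaction order*. To *round* it is to replace each fitted function by a nearest element of a fixed finite set.

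### 2.1 Robust Explanation

The *gap* of an explainer and a decision rule is the largest amount by which the DM's guarantee falls short of her full-information payoff:
$$\sup_{f=(Q,y)}\Big[\overline V(y)-\inf_{(Q',y')\in\Gamma^{-1}(\Gamma(f))}V\big(y',\alpha(\Gamma(f))\big)\Big].$$
Let $L_K(\varepsilon)$ be the least length at which the utilitarian's gap can be made at most $\varepsilon$. It is infinite if no finite length suffices.

Suppose an explainer reports functions $\phi=(\phi_1,\dots,\phi_M)$. We call it *$\delta$-accurate* if $\mathbb E_\nu[\max_a|\phi_a-y_a|]\le\delta$ for every DGP. Let $\bar\phi$ denote $\phi$ with its values clipped to $[0,1]$.

**Lemma 1.** *If $\Gamma$ is $\delta$-accurate and $\Gamma(Q,y)=\phi$, then $|V(y,\pi)-V(\bar\phi,\pi)|\le\kappa(\delta)$ for every policy $\pi$. The rule that chooses an action with the highest value of $\bar\phi_a(x)$ has gap at most $2\kappa(\delta)$.*

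Neither the report nor this rule depends on the DM's priors.

### 2.2 Discussion

Our criterion is a uniform version of YYZ's asymptotic robust perfection. Their Theorem 4 fixes a DGP and lets the regression grow. We require a size, chosen in advance, that works for every DGP the theory allows.

We also assume more than they do. Outcomes are functions of the covariates with a known range, priors are stated directly over covariates, and selection weights are bounded. These assumptions alone do not make uniform explanation possible: the unrestricted theory falls in the negative case of Theorem 1.

We count bits because a single real number can encode arbitrarily many of them. Our upper bounds also bound dimension, which is YYZ's measure of size. Theorem 4 gives a lower bound on dimension for continuous explainers.

## 3 The Square-Root Law

Recall that a set of functions is *totally bounded* in $L^1[0,1]$ if finitely many balls of any given radius cover it.

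**Theorem 1 (One Covariate Decides).** *Let $\mathcal T$ be a hereditary theory, in the setting of Section 2.*

*(i) If $\mathcal T_1$ is not totally bounded in $L^1[0,1]$, then $L_1(\varepsilon)=\infty$ for some $\varepsilon>0$.*

*(ii) If $\mathcal T_1$ is totally bounded, then for each $\delta\in(0,1)$ there is a constant $C=C(\mathcal T_1,\delta,\rho,M)$ with the following property. For every $K$, the OLS explainer $\Gamma_{D,n}$ is $\delta$-accurate for some*
$$D\le C\sqrt K\quad\text{and}\quad n\le CK^2.$$
*It can be rounded to length at most $\exp\big(C\sqrt K\log(K+1)\big)$ while remaining $\delta$-accurate. Its gap is then at most $2\kappa(\delta)$ for every DM with uniformly integrable priors.*

Part (i) is elementary. The substance is that its condition, which concerns a single covariate, is the only obstacle in every dimension.

### 3.1 From Segments to Interactions

Part (ii) rests on an inequality for a single function. For $h\in(0,1/2]$, define the *roughness* of a profile $g$ by
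$$R_h(g)=\frac1{1-h}\int_0^{1-h}|g(t+h)-g(t)|\,dt.$$

**Proposition 1.** *There is an absolute constant $C_0$ such that the following holds. Let $\varepsilon\in(0,1)$, and let $u:[0,1]^K\to[0,1]$ be a Borel function all of whose profiles satisfy $R_h\le\varepsilon$. Set*
$$D=\Big\lfloor\frac{C_0\rho^3\sqrt K}{h^2\varepsilon^2}\Big\rfloor,\qquad n=\Big\lceil\frac{2\rho K^2}{h\varepsilon^2}\Big\rceil.$$
*Then $\mathbb E_\nu[(u-\psi)^2]\le17\varepsilon$ for some $\psi\in\Phi_{D,n}$.*

To see where the square root comes from, draw an individual from the population. Choose a small multiple of $\sqrt K$ of her covariates at random, and raise each at its own random speed. Sums over $K$ covariates fluctuate by about $\sqrt K$ in any case, so the change is hard to detect. At each time, she still resembles a draw from the population.

She is moving along an increasing segment, so a short step usually changes her outcome very little. But an interaction among far more than $\sqrt K$ covariates involves many of the moving ones, and their random speeds scramble it. Such interactions can therefore account for only a small part of the outcome's variance.

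**Examples 1–3 revisited.** A profile with total variation at most $J$ has $R_h\le2Jh$. For $J\ge1$, Proposition 1 thus gives mean squared error $17\varepsilon$ at interaction order
$$O\big(\rho^3J^2\sqrt K/\varepsilon^4\big).$$
The lender can take $J=1$ and the policymaker $J=2$. The bound also covers the indicator of any set built from $r$ convex or increasing Borel sets by unions, intersections and complements, with $J=2r$.

### 3.2 Falsifiable Theories

Total boundedness follows from a weak form of empirical content. Suppose the members of $\mathcal T_1$ are continuous. Call the theory *unit-free* if, for every nonconstant $g\in\mathcal T_1$, the function $(g-\min g)/(\max g-\min g)$ is also in $\mathcal T_1$.

Call it *falsifiable* if there are finitely many points $(t_j,u_j)\in[0,1]^2$ and a tolerance $\tau\in(0,1)$ such that no member of $\mathcal T_1$ has a graph passing within $\tau$ of them all, in the maximum norm. Those observations would refute the theory even if they were measured with small errors.

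**Theorem 2 (Any Refutation Is Enough).** *Let $\mathcal T$ be a hereditary, unit-free and falsifiable theory whose one-covariate members are continuous. Then Theorem 1(ii) applies, and its constant $C$ can be taken to be at most polynomial in $1/\delta$.*

The refuting data can be arbitrarily contrived. They affect the constant, but not the power of $K$.

### 3.3 Correlated Covariates

Some condition on the population is needed. For example, monotonicity says nothing about outcomes on a set of mutually unordered points. But strong correlation is harmless when covariates are normal and the theory applies in all directions.

**Theorem 3 (Normal Covariates Need Not Be Independent).** *Let covariates range over $\mathbb R^K$, let $\nu$ be any nondegenerate normal distribution, and define samples and priors relative to $\nu$ as before. Suppose outcomes are Borel functions with values in $[0,1]$ whose profiles along all segments, increasing or not, lie in a totally bounded set $\mathcal S\subset L^1[0,1]$. Then for each $\delta\in(0,1)$, OLS on all polynomials of total degree at most $C\sqrt K$ is $\delta$-accurate, where $C$ depends only on $\mathcal S,\delta,\rho$ and $M$.*

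## 4 Shorter Explanations

We return to the setting of Section 2. Theorem 1 uses a fixed list of regressors. One might hope to do much better with an explainer that adapts to the DGP, such as a trained network.

**Theorem 4 (No Explainer Beats the Square Root).** *Fix $\varepsilon\in(0,1/4)$. There is $c>0$ such that the following hold for all sufficiently large $K$.*

*(i) If $\mathcal T_K$ contains all continuous increasing functions into $[0,1]$, then $L_K(\varepsilon)\ge\exp(c\sqrt K)$.*

*(ii) Under the same hypothesis, let $\Gamma$ take values in $\mathbb R^N$, with $\Gamma(\nu,y)$ continuous in $y$ under the supremum norm. If the utilitarian's gap is at most $1/64$, then $N\ge2^{\lfloor\sqrt K\rfloor}/16$.*

*(iii) If $\mathcal T_K$ contains all continuous functions into $[0,1]$ that are monotone, in either direction, on each line parallel to an axis, then $L_K(\varepsilon)\ge c\,2^K$.*

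Part (iii) shows why heredity matters. Even a strong restriction on each covariate separately can leave the full curse of dimensionality in place.

For a large family of theories, the upper and lower bounds nearly meet. An *ordinal shape* is a set $\mathcal S$ of continuous functions $[0,1]\to[0,1]$ that is closed under taking profiles and under continuous increasing transformations of the outcome into $[0,1]$. It generates the theory of all continuous functions whose profiles lie in $\mathcal S$.

**Corollary 1 (Falsifiable Ordinal Shapes Are Equally Hard to Explain).** *Suppose an ordinal shape contains $g(t)=t$ and generates a falsifiable theory. For each $\varepsilon\in(0,1/4)$ there are $c,C>0$ such that, for all large $K$,*
$$\exp(c\sqrt K)\le L_K(\varepsilon)\le\exp(C\sqrt K\log K).$$

Thus "increasing," "single-peaked" and "at most a thousand turning points," imposed along increasing segments, all produce the same power of $K$. Restrictions on the size of changes in the outcome can do more.

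**Proposition 2 (Excluding Jumps Gives Polynomial Length).** *In Theorem 1(ii), suppose also that $\sup_{g\in\mathcal T_1}|g(\frac12+h)-g(\frac12)|\to0$ as $h\downarrow0$. Then for each $\delta$ the order $D$ can be taken independent of $K$, and the length polynomial in $K$.*

**Example 2 revisited.** If the policymaker strengthens quasi-concavity to concavity, her profiles are $4$-Lipschitz on $[1/4,3/4]$. Proposition 2 then applies.

## 5 Discussion

Table I collects the results.

| What the theory says about profiles | Example | Length at a fixed small gap |
|---|---|---|
| Not totally bounded | No restriction; supermodularity | Infinite at $K=1$ (Theorem 1) |
| Totally bounded | Quasi-concavity; bounded switching | At most $\exp(O(\sqrt K\log K))$ (Theorem 1) |
| Only that they have a falsifiable ordinal shape containing $g(t)=t$ | Monotonicity | Also at least $\exp(\Omega(\sqrt K))$ (Corollary 1) |
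| Totally bounded, with no jumps | Concavity | Polynomial in $K$ (Proposition 2) |

Table I: The length of an explanation under hereditary theories.

The results identify a role for theory in YYZ's framework. Without theory, a short regression can leave a large residual. An unknown selection rule or an unfavorable prior can be correlated with that residual. Under Theorem 1(ii), the residual is small for every DGP consistent with the report. This is why infinite-dimensional sets of priors cause no difficulty, in contrast to their Theorem 7. It is also why the selection weights need not be known, in contrast to their Proposition 6.

Three limits should be kept in view. First, the bounds describe growth in $K$. The constants are large, and we make no claim about regressions of practical size.

Second, uniform integrability excludes the Rawlsian DM, who cares about the single worst individual.

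Third, bounded selection cannot be replaced by weak closeness of $Q$ to $\nu$. In the unit square, place very narrow cones of height one at many points, no three of them collinear. Each line meets at most two cones, so every profile has total variation at most four. A sample on their tips can be weakly close to $\nu$ and have mean one, while the population mean is nearly zero.

## 6 Related Literature

The closest results are in learning theory. Bshouty and Tamon (1996) show that monotone Boolean functions are approximated at degree $O(\sqrt K)$. Blais et al. (2015) extend this to functions that switch a bounded number of times along every increasing *chain*. Harms and Yoshida (2022) treat that class under arbitrary product distributions. These papers obtain better dependence on accuracy than we do. Our hypothesis on the function is much weaker, because it concerns only straight segments and needs no bound on switching. A convex set, for example, can be entered arbitrarily often by an increasing chain.

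Klivans, O'Donnell and Servedio (2008) obtain degree $O(\sqrt K)$ for convex sets under normal distributions, using Ball's (1993) bound on Gaussian surface area. Theorem 3 extends their exponent to every totally bounded family of profiles. For convex sets under general product distributions, Harms and Yoshida obtain complexity $\exp(O(K\log K))$, and note that exponential complexity is unavoidable on the Boolean cube. Black, Blais and Harms (2024) obtain an exponent of about $K^{3/4}$ on the ternary cube. To our knowledge, Proposition 1 is new even for convex sets under the uniform distribution on $[0,1]^K$. Holzman, Moran and Shlimovich (2026) characterize uniform estimation in product spaces through restrictions along axis-parallel lines. Theorem 4(iii) shows that such restrictions need not give short explanations.

Our proofs borrow several ideas. Kane (2011) bounds the noise sensitivity of polynomial threshold functions by restricting them to random circles. The damping of high-order interactions by product Markov operators is standard (Mossel 2010; O'Donnell 2014). The new step is a random straight segment that nearly preserves the population while damping interactions of order well above $\sqrt K$. Theorem 2 combines this with the familiar iteration of a decrease in oscillation across scales. Theorem 4 adapts the random monotone functions of Talagrand (1996) and Blum, Burch and Langford (1998). Its second part uses the Borsuk–Ulam theorem as in DeVore, Howard and Micchelli (1989). Proposition 2 is related to Austin's (2016) theorem that functions Lipschitz in the maximum norm depend approximately on few coordinates.

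In economics, shape restrictions are usually studied one at a time (Manski 1997; Chetverikov, Santos and Shaikh 2018). Chambers, Echenique and Shmaya (2014) formalize the empirical content of general theories. Basu and Echenique (2020) compare falsifiability and learnability for theories of choice. Work on calibration obtains guarantees for unrestricted DGPs by limiting the tests or policies considered (Błasiok et al. 2024; Kiyani et al. 2025). We restrict the DGP and allow every policy.

## 7 Conclusion

For bounded outcomes and the populations studied here, a hereditary theory that makes one covariate explainable makes $K$ covariates explainable with interactions of order $\sqrt K$. If the theory admits all increasing functions, no explainer improves on that power of $K$.

Two questions remain open here. Our bounds differ by a factor of $\log K$ in the exponent. We also do not know whether Theorem 3 extends from normal populations to all log-concave ones.

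## Proofs

Write $\mathrm{TV}$ for total variation distance, the largest difference between two expectations of a $[0,1]$-valued function. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathrm{KL}\le\chi^2$.

We also use the orthogonal decomposition for a product measure $\mu$ (O'Donnell 2014, Chapter 8). Each $u\in L^2(\mu)$ is an orthogonal sum $\sum_{S\subseteq\{1,\dots,K\}}u_S$. The component $u_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Let $X\sim\mu$, and obtain $X^\eta$ by redrawing each coordinate independently with probability $\eta$. Then
$$\mathcal N_{\mu,\eta}(u):=\mathbb E\big[(u(X)-u(X^\eta))^2\big]=2\sum_S\big(1-(1-\eta)^{|S|}\big)\|u_S\|_\mu^2, \tag{2}$$
where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

**Proof of Lemma 1** Clipping does not increase any error. For every policy, $|\pi\cdot y-\pi\cdot\bar\phi|\le\max_a|y_a-\bar\phi_a|$. The right side has expectation at most $\kappa(\delta)$ under each prior, which proves the first claim. The stated policy $\pi^*$ maximizes $\pi\cdot\bar\phi$ pointwise. So if $(Q,y)$ and $(Q',y')$ both produce $\phi$,
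$$V(y',\pi^*)\ge\overline V(\bar\phi)-\kappa(\delta)\ge\overline V(y)-2\kappa(\delta).\qquad\blacksquare$$

The next lemma shows that a short step at a random speed loses a definite amount of information about the starting point. This holds even though the speed must vanish near the boundary.

**Lemma 2.** *Let $W$ have a density $p$ on $[0,1]$ with values in $[1/\rho,\rho]$. Given $W$, let $v$ be uniform on $[0,W(1-W)/2]$. For $h\in(0,1/2]$ and $t\in[0,1-h]$, put $Z=W+tv$ and $Z'=W+(t+h)v$. Then $Z$ has a density with values in $[2/(3\rho),2\rho]$. Moreover, there is an absolute constant $c_0\in(0,1]$ such that, for all $F\in L^2[0,1]$ and all Borel $G$,*
$$\mathbb E\big[(F(Z)-G(Z'))^2\big]\ge\frac{c_0h^2}{\rho}\min_{b\in\mathbb R}\int_0^1(F-b)^2.$$

*Proof.* Write $v=sW(1-W)$, with $s$ uniform on $[0,1/2]$ and independent of $W$. For each $s$, the map $w\mapsto w+tsw(1-w)$ is a bijection of $[0,1]$ with derivative in $[1/2,3/2]$. This gives the bounds on the density of $Z$.

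*The joint density.* The pair $(W,v)$ has density $2p(w)/(w(1-w))$ on its support. The linear map from $(W,v)$ to $(Z,Z')$ has determinant $h$. Suppose $z\in(0,1)$ and
$$0\le z'-z\le hz(1-z)/4. \tag{3}$$
The corresponding point is $v=(z'-z)/h$ and $w=z-tv$. It satisfies $w\in(0,1)$ and
$$|w(1-w)-z(1-z)|\le v\le z(1-z)/4.$$
Hence $v\le w(1-w)/3$, so the point is in the support. Also $w(1-w)\le\frac54z(1-z)$. On the region (3), the density of $(Z,Z')$ is therefore at least $1/(\rho hz(1-z))$.

*Local variances.* Let $\Lambda(r)=1/(1+e^{-r})$ and $\tau=h/16$. For $j\in\mathbb Z$, let $I_j=[\Lambda(j\tau),\Lambda((j+1)\tau))$, and let $\lambda_j$ be its length. We have $\Lambda'=\Lambda(1-\Lambda)$, and $\log\Lambda'$ is $1$-Lipschitz. So for $z\in I_{j-1}\cup I_j$ and $z'\in I_{j+1}$,
$$0\le z'-z\le3\tau e^{3\tau}z(1-z)\le\frac{hz(1-z)}4,\qquad \lambda_{j+1}\ge\tau e^{-3\tau}z(1-z)\ge\frac{hz(1-z)}{20}.$$
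The joint density is thus at least $1/(20\rho\lambda_{j+1})$ on $(I_{j-1}\cup I_j)\times I_{j+1}$. These rectangles are disjoint. Integrating over them gives
$$\mathbb E\big[(F(Z)-G(Z'))^2\big]\ge\frac1{20\rho}\sum_j\Delta_j,\qquad \Delta_j:=\min_b\int_{I_{j-1}\cup I_j}(F-b)^2. \tag{4}$$

*From local to global variance.* Let $m_j$ be the average of $F$ on $I_j$, and let $d_j=m_j-m_{j-1}$. Since $\lambda_{j-1}\ge\lambda_j/2$,
$$\Delta_j\ge\int_{I_j}(F-m_j)^2+\frac{\lambda_{j-1}\lambda_j}{\lambda_{j-1}+\lambda_j}d_j^2\ge\int_{I_j}(F-m_j)^2+\frac{\lambda_j}3d_j^2.$$
The length $\lambda_j$ is within an absolute constant factor of $\tau e^{-\tau|j|}$. Write $m_j-m_0$ as a telescoping sum over the indices between $0$ and $j$. For an absolute constant $C_1$, this gives
$$\sqrt{\lambda_j}\,|m_j-m_0|\le C_1\sum_i e^{-\tau|j-i|/2}\sqrt{\lambda_i}\,|d_i|.$$
The sequence $(e^{-\tau|k|/2})_{k\in\mathbb Z}$ has sum $O(1/\tau)$. By Young's convolution inequality, $\sum_j\lambda_j(m_j-m_0)^2\le C_2\tau^{-2}\sum_j\lambda_jd_j^2$. Hence
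$$\int_0^1(F-m_0)^2=\sum_j\int_{I_j}(F-m_j)^2+\sum_j\lambda_j(m_j-m_0)^2\le\frac{C_3}{h^2}\sum_j\Delta_j,$$
with $C_2$ and $C_3$ absolute. Combining this with (4) proves the lemma. ∎

**Proof of Proposition 1** Let $C_0=2/c_0$, and put
$$q=\frac{\varepsilon}{\rho\sqrt K},\qquad\gamma=\frac{c_0qh^2}{2\rho^2},\qquad\eta=\varepsilon\gamma.$$
Then $D=\lfloor1/\eta\rfloor$.

*Step 1: a random segment.* Draw $X\sim\nu$. Independently of $X$ and of each other, declare each coordinate active with probability $q$. For an active coordinate, draw $v_i$ uniformly from $[0,X_i(1-X_i)/2]$. For the others, set $v_i=0$. Make these draws so that the pairs $(X_i,v_i)$ are independent across $i$.

The segment from $X$ to $X+v$ lies in the cube, and is either increasing or a single point. By the hypothesis and Fubini's theorem, there is a fixed $t\in[0,1-h]$ such that $Z=X+tv$ and $Z'=X+(t+h)v$ satisfy
$$\mathbb E\big[(u(Z)-u(Z'))^2\big]\le\mathbb E|u(Z)-u(Z')|\le\varepsilon. \tag{5}$$
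Let $\mu$ and $\mu'$ be the laws of $Z$ and $Z'$. Both are product measures.

*Step 2: the population barely moves.* Let $p_i$ be the density of $\nu_i$. By Lemma 2, $\mu_i$ has density $(1-q)p_i+q\tilde p_i$, where $\tilde p_i$ is a density with values in $[2/(3\rho),2\rho]$. Thus
$$\chi^2(\mu_i\,\|\,\nu_i)\le q^2\int\frac{\tilde p_i^2}{p_i}\le2\rho^2q^2.$$
Relative entropy adds across coordinates, so $\mathrm{KL}(\mu\,\|\,\nu)\le2K\rho^2q^2=2\varepsilon^2$. Hence $\mathrm{TV}(\mu,\nu)\le\varepsilon$.

*Step 3: high-order interactions are damped.* Let $F$ have mean zero and variance one under $\mu_i$. The density of $\mu_i$ lies in $[2/(3\rho),2\rho]$, so $F\in L^2[0,1]$ and $\min_b\int(F-b)^2\ge1/(2\rho)$. Let $G(Z_i')=\mathbb E[F(Z_i)\mid Z_i']$. Restricting to the event that $i$ is active and applying Lemma 2,
$$1-\|G\|_{\mu_i'}^2=\mathbb E\big[(F(Z_i)-G(Z_i'))^2\big]\ge q\cdot\frac{c_0h^2}{\rho}\cdot\frac1{2\rho}=\gamma.$$
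So conditional expectation, as a map between the mean-zero subspaces of $L^2(\mu_i)$ and $L^2(\mu_i')$, has norm at most $\sqrt{1-\gamma}$. The same holds for its adjoint $P_i$, which conditions on $Z_i$. Also, $P_i$ fixes constants.

Define $Pu(z)=\mathbb E[u(Z')\mid Z=z]$. Independence across coordinates gives $P=P_1\otimes\dots\otimes P_K$. Hence $P$ maps the $S$-component of $u$ under $\mu'$ to the $S$-component of $Pu$ under $\mu$, and
$$\|(Pu)_S\|_\mu^2\le(1-\gamma)^{|S|}\|u_S\|_{\mu'}^2.$$
By (2) and $\|u\|_{\mu'}\le1$,
$$\mathcal N_{\mu,\eta}(Pu)\le2\eta\max_{k\ge0}k(1-\gamma)^k\le\eta/\gamma=\varepsilon.$$
Jensen's inequality and (5) give $\|u-Pu\|_\mu^2\le\varepsilon$. Therefore
$$\mathcal N_{\mu,\eta}(u)\le3\big(2\|u-Pu\|_\mu^2+\mathcal N_{\mu,\eta}(Pu)\big)\le9\varepsilon.$$

*Step 4: back to the reference population.* The quantity $\mathcal N_{\mu,\eta}(u)$ is the expectation of a $[0,1]$-valued function of two independent draws from $\mu$ and an independent set of coordinates. By Step 2, replacing $\mu$ by $\nu$ changes it by at most $2\varepsilon$. So $\mathcal N_{\nu,\eta}(u)\le11\varepsilon$.

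Now decompose $u$ under $\nu$, and let $u_{\le D}=\sum_{|S|\le D}u_S$. If $|S|>D$, then $2(1-(1-\eta)^{|S|})\ge2(1-e^{-1})>1$. Thus (2) yields
$$\|u-u_{\le D}\|_\nu^2\le11\varepsilon. \tag{6}$$

*Step 5: binning.* Let $\beta=\varepsilon/(2\rho K)$. Let $U$ be uniform on the cube and independent of $X\sim\nu$. Apply the hypothesis to the segment from $(1-\beta)X$ to $(1-\beta)X+\beta U$. For some fixed $t\in[0,1-h]$, the point $Y=(1-\beta)X+t\beta U$ satisfies
$$\mathbb E|u(Y)-u(Y+h\beta U)|\le\varepsilon.$$
Given $U$, the map $X_i\mapsto Y_i$ is a contraction that moves each point by at most $\beta$. Since $p_i$ is $\rho$-Lipschitz, the conditional density of $Y_i$ is at least $p_i-\rho\beta$ on an interval of length $1-\beta$. Its total variation distance from $\nu_i$ is therefore at most $2\rho\beta$. It follows that the laws of $(Y,U)$ and $(X,U)$ are within $2\rho\beta K=\varepsilon$.

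Extend $u$ by zero outside the cube, and put $\tilde u(x)=\mathbb E[u(x+h\beta U)]$. Then
$$\|u-\tilde u\|_\nu^2\le\mathbb E|u(X)-u(X+h\beta U)|\le2\varepsilon.$$
Since $\tilde u$ averages over cubes of side $h\beta$, we have $|\tilde u(x)-\tilde u(x')|\le\|x-x'\|_1/(h\beta)$. So $\tilde u$ varies by at most $K/(nh\beta)\le\varepsilon$ on each cell of the grid of bins.

Let $E_n$ be conditional expectation under $\nu$ given the cell. It is the orthogonal projection onto functions constant on cells, so
$$\|u-E_nu\|_\nu^2\le\|u-E_n\tilde u\|_\nu^2\le4\varepsilon+2\varepsilon^2\le6\varepsilon.$$
Because $\nu$ is a product, $E_nu_S$ depends only on the bins of the coordinates in $S$. Hence $\psi=E_nu_{\le D}$ belongs to $\Phi_{D,n}$. By orthogonality and (6),
$$\|u-\psi\|_\nu^2=\|u-E_nu\|_\nu^2+\|E_n(u-u_{\le D})\|_\nu^2\le17\varepsilon.\qquad\blacksquare$$

**Proof of Theorem 1 (One Covariate Decides)** (i) There are $b>0$ and $g_1,g_2,\ldots\in\mathcal T_1$ whose pairwise distances in $L^1(\nu)$ are at least $b$. An explainer of finite length and a decision rule produce finitely many policies. Let $\pi^1,\dots,\pi^N$ be the functions giving their probabilities of action 1, and let $\pi^0\equiv1$.

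The vectors $(\mathbb E_\nu[\pi^lg_i])_{l=0}^N$ form a bounded sequence. So there are $i\ne j$ with $|\mathbb E_\nu[\pi^l(g_i-g_j)]|\le b/8$ for every $l$. Take $Q=\nu$, $y_1=g_i$, and $y_a=g_j$ for $a>1$. Whichever policy is chosen, the utilitarian loses
$$\mathbb E_\nu[(g_i-g_j)_+]-\mathbb E_\nu[\pi^l(g_i-g_j)]\ge\frac{b-b/8}2-\frac b8>\frac b4$$
relative to full information. The gap is at least this loss, so $L_1(b/4)=\infty$.

(ii) Let $\varepsilon=(\delta/(6\rho M))^2$. Translation is continuous in $L^1$, uniformly on totally bounded sets. So there is $h\in(0,1/2]$ with $R_h(g)\le\varepsilon$ for all $g\in\mathcal T_1$. By heredity, Proposition 1 applies to every member of every $\mathcal T_K$. Take $D$ and $n$ from that proposition.

Let $\phi_a$ be the OLS fit to $y_a$ under $Q$, and let $\psi_a$ be the approximation from Proposition 1. Then
$$\|y_a-\phi_a\|_\nu^2\le\rho\|y_a-\phi_a\|_Q^2\le\rho\|y_a-\psi_a\|_Q^2\le\rho^2\|y_a-\psi_a\|_\nu^2\le17\rho^2\varepsilon. \tag{7}$$
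Also $\|\phi_a\|_\nu\le\sqrt\rho\,\|\phi_a\|_Q\le\sqrt\rho$. By the usual volume comparison, the ball of radius $\sqrt\rho$ in $\Phi_{D,n}$ has a $\sqrt\varepsilon$-net with at most $(1+2\sqrt{\rho/\varepsilon})^{\dim\Phi_{D,n}}$ elements. Round each $\phi_a$ to this net.

With or without rounding, each error in $L^2(\nu)$ is at most $6\rho\sqrt\varepsilon=\delta/M$. So the explainer is $\delta$-accurate. By (1), its rounded length is at most
$$M(Kn+1)^D\log_2\big(1+2\sqrt{\rho/\varepsilon}\big),$$
which gives the stated bound. Lemma 1 bounds the gap. ∎

**Proof of Theorem 2 (Any Refutation Is Enough)** Split $[0,1]$ into $N$ closed intervals of equal length. Let $\Omega(N)$ be the supremum, over $g\in\mathcal T_1$, of the average of $\max_Ig-\min_Ig$ across these intervals $I$.

If $g$ is not constant on $I$, its profile on $I$, rescaled to have range $[0,1]$, belongs to $\mathcal T_1$. Splitting $I$ into $N'$ parts therefore leaves an average oscillation of at most $\Omega(N')(\max_Ig-\min_Ig)$. Hence
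$$\Omega(NN')\le\Omega(N)\,\Omega(N').$$

Let $\tau$ be the tolerance of the refuting data, and let $m=\lceil1/\tau\rceil$. Suppose some $g\in\mathcal T_1$ oscillated by at least $1-\tau$ on each of the $m$ intervals. On each, its minimum would be at most $\tau$ and its maximum at least $1-\tau$. By continuity, its graph would pass within $\tau$ of every point of $[0,1]^2$, contrary to falsifiability. So $\Omega(m)\le\theta:=1-\tau/m$, and $\Omega(m^r)\le\theta^r$ for every $r$.

Thus $\mathcal T_1$ is uniformly approximated in $L^1$ by bounded step functions on a fixed grid, and is totally bounded.

For the constant, note that $t$ and $t+h$ lie in different intervals of the $m^r$-grid on a set of measure at most $m^rh$. Hence $R_h(g)\le2(\theta^r+m^rh)$. Take the least $r$ with $\theta^r\le\varepsilon/4$, and let $h=\varepsilon/(4m^r)$. Then $R_h\le\varepsilon$ on $\mathcal T_1$, and $1/h$ is at most polynomial in $1/\varepsilon$. Use this $h$ in the proof of Theorem 1(ii). ∎

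**Proof of Theorem 3 (Normal Covariates Need Not Be Independent)** Invertible affine maps preserve segments and polynomial degree, so we may take $\nu=N(0,I)$. Choose $\varepsilon$ and $h$ as in the proof of Theorem 1(ii), with $\mathcal S$ in place of $\mathcal T_1$. Let $u$ be an outcome function.

Put $b=\sqrt\varepsilon\,K^{-1/4}$, and let $X$ and $U$ be independent standard normal vectors. For some fixed $t\in[0,1-h]$, the points $Z=X+tbU$ and $Z'=Z+hbU$ satisfy (5). The law of $Z$ is $\mu=N(0,\sigma^2I)$, where $\sigma^2=1+t^2b^2$. We have
$$\mathrm{KL}(\mu\,\|\,\nu)=\frac K2(\sigma^2-1-\log\sigma^2)\le\frac{Kb^4}4=\frac{\varepsilon^2}4,$$
so $\mathrm{TV}(\mu,\nu)\le\varepsilon$.

Given $Z=z$, the law of $Z'$ is $N(mz,s^2I)$, where
$$m=1+thb^2/\sigma^2\in[1,2],\qquad s^2=h^2b^2/\sigma^2\ge h^2b^2/2.$$
Let $Pu(z)=\mathbb E[u(mz+sU)]$. Jensen's inequality gives $\|u-Pu\|_\mu^2\le\varepsilon$, and hence $\|u-Pu\|_\nu^2\le2\varepsilon$.

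The function $Pu$ is obtained by applying the Gaussian noise operator with correlation $r=m/\sqrt{m^2+s^2}$ to the $[0,1]$-valued function $z\mapsto u(\sqrt{m^2+s^2}\,z)$. That operator multiplies Hermite components of degree $k$ by $r^k$ (O'Donnell 2014, Chapter 11). Here
$$r^2\le(1+h^2b^2/8)^{-1}\le\exp(-h^2b^2/9).$$
So the part of $Pu$ above degree $D=\lceil9\sqrt K\log(1/\varepsilon)/(h^2\varepsilon)\rceil$ has squared norm at most $\varepsilon$. Some polynomial $\psi$ of degree at most $D$ therefore has $\|u-\psi\|_\nu^2\le6\varepsilon$. The argument in (7) completes the proof. ∎

**Proof of Theorem 4 (No Explainer Beats the Square Root)** We first embed functions on $\{0,1\}^K$ in our setting. Choose continuous increasing maps $\xi_i:[0,1]\to[0,1]$ that take each of the values $0$ and $1$ with $\nu_i$-probability $(1-K^{-2})/2$. Call $x$ *saturated* if $\xi(x)=(\xi_i(x_i))_i$ is a vertex of the cube. This event has probability at least $1-1/K$. Conditional on it, the vertex is uniform. We identify a vertex with its set of ones.

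For $G:\{0,1\}^K\to[0,1]$, let $y_1(x)$ be the multilinear extension of $G$ evaluated at $\xi(x)$. This function is continuous and monotone on each line parallel to an axis. It is increasing if $G$ is. Let $y_a=1/2$ for $a>1$, and let $Q=\nu$.

The gap is at least the utilitarian's loss at any one DGP. That loss is the integral of a nonnegative pointwise loss. At a saturated point where $G\in\{0,1\}$, the pointwise loss is half the probability of a wrong action.

(i) Fix $b>0$, and let $w=\lfloor b\sqrt K\rfloor$. For each $w$-element set $S$ of coordinates, draw an independent Bernoulli variable $\theta_S$ with success probability $p$, where
$$(1-p)^{\binom{\lfloor K/2\rfloor}{w}}=\frac12.$$
Call $S$ *selected* if $\theta_S=1$. Let $G(\xi)=1$ if $\xi$ contains a selected set, and $G(\xi)=0$ otherwise. This function is increasing, and
$$\Pr[G(\xi)=0]=2^{-r(\xi)},\qquad r(\xi)=\binom{|\xi|}w\Big/\binom{\lfloor K/2\rfloor}w.$$
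When $|\xi|\ge w$,
$$\log r(\xi)=\sum_{j=0}^{w-1}\log\Big(1+\frac{|\xi|-\lfloor K/2\rfloor}{\lfloor K/2\rfloor-j}\Big).$$
By the central limit theorem, for a uniform vertex $\xi$, $r(\xi)$ converges in law to $e^{b\zeta}$, where $\zeta$ is standard normal.

Let $\Gamma$ have length $\ell$, and regard its report as a random variable. Write $\theta_\xi=(\theta_S)_{S\subseteq\xi}$. Shearer's inequality (Chung et al. 1986) says that a random subfamily containing each variable with probability $\lambda$ has expected entropy at least $\lambda$ times the joint entropy. Each $S$ is contained in a uniform vertex with probability $2^{-w}$. Thus
$$\mathbb E_\xi H(\theta_\xi\mid\Gamma)\ge2^{-w}H(\theta\mid\Gamma).$$
Independence gives $\mathbb E_\xi H(\theta_\xi)=2^{-w}H(\theta)$. Subtracting, the mutual information in bits satisfies
$$\mathbb E_\xi I(G(\xi);\Gamma)\le\mathbb E_\xi I(\theta_\xi;\Gamma)\le2^{-w}\ell.$$

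Fix a saturated $x$ with vertex $\xi$. If the report were independent of $G(\xi)$, the action at $x$ would be wrong with probability at least $\min\{2^{-r(\xi)},1-2^{-r(\xi)}\}$. By Pinsker's inequality, dependence lowers this probability by at most $\sqrt{I(G(\xi);\Gamma)}$. Averaging over $x$ and using Jensen's inequality,
$$\text{gap}\ge\frac12\Big(1-\frac1K\Big)\Big(\mathbb E_\xi\min\{2^{-r(\xi)},1-2^{-r(\xi)}\}-\sqrt{2^{-w}\ell}\Big). \tag{8}$$
As $K\to\infty$, the expectation in (8) has a limit, and that limit tends to $1/2$ as $b\to0$. Fix $b$ so that it exceeds $2\varepsilon$. For large $K$, every explainer with $\ell\le2^{w/2}$ then has gap above $\varepsilon$.

(ii) Use the same random selection with $b=1$. Given $\xi$, the number of selected sets inside $\xi$ is binomial. Its success probability tends to zero, and its mean converges in law to $\lambda=e^\zeta\log2$. So the probability of exactly one selected set tends to $\mathbb E[\lambda e^{-\lambda}]$. This exceeds $1/8$, because $\lambda e^{-\lambda}>0.19$ when $|\zeta|\le1$ and $\Pr[|\zeta|\le1]>0.68$.

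For large $K$, we can therefore fix a selection such that, with $\nu$-probability at least $1/8$, $x$ is saturated and its vertex contains exactly one selected set. Each selected set accounts for at most $2^{-w}$ of this probability. If at most $N$ sets are selected, then $N\ge2^w/8$ and we are done.

Otherwise, assign a vector $v_S\in\mathbb R^{N+1}$ to each selected set so that any $N+1$ of them are linearly independent. For a unit vector $z$, the $(N+1)$th smallest of the numbers $|z\cdot v_S|$ is positive and continuous in $z$. By compactness it is at least some $c'>0$. Let $s_S(z)$ be $z\cdot v_S/c'$ clipped to $[-1,1]$. These functions are continuous and odd. At each $z$, all but at most $N$ of them equal $\pm1$.

Define $G_z(\xi)$ to be $0$ if $\xi$ contains no selected set, $(1+s_S(z))/2$ if it contains only $S$, and $1$ if it contains two or more. Each $G_z$ is increasing, and the associated outcomes vary continuously with $z$ in the supremum norm.

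By the Borsuk–Ulam theorem, $G_z$ and $G_{-z}$ produce the same report for some $z$, and hence the same policy. Consider a saturated point whose only selected set $S$ has $|s_S(z)|=1$. There, the pointwise losses under the two DGPs sum to $1/2$. Hence
$$2\cdot\text{gap}\ge\tfrac12\big(\tfrac18-N2^{-w}\big).$$
A gap of at most $1/64$ forces $N\ge2^w/16$.

(iii) Let the $2^K$ values of $G$ be independent fair bits. Then $\mathbb E_\xi I(G(\xi);\Gamma)\le2^{-K}\ell$. The argument for (8) gives
$$\text{gap}\ge\tfrac12\big(1-\tfrac1K\big)\big(\tfrac12-\sqrt{2^{-K}\ell}\big),$$
which implies the claim. ∎

**Proof of Corollary 1 (Falsifiable Ordinal Shapes Are Equally Hard to Explain)** The generated theory is hereditary and unit-free, with $\mathcal T_1=\mathcal S$. Theorem 2 gives the upper bound. Transforming the outcome of $g(t)=t$ shows that $\mathcal S$ contains every continuous increasing function from $[0,1]$ to itself. So $\mathcal T_K$ contains every continuous increasing function into $[0,1]$, and Theorem 4(i) gives the lower bound. ∎

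**Proof of Proposition 2 (Excluding Jumps Gives Polynomial Length)** Take $\varepsilon$ as in the proof of Theorem 1(ii). Choose $h$ so that every $g\in\mathcal T_1$ has both $R_h(g)\le\varepsilon$ and $|g(\frac12+\frac h2)-g(\frac12)|\le\varepsilon$.

Repeat the proof of Proposition 1 with $q=1$, taking $t=0$ in Step 1. The increasing segment from $X-v$ to $X+v$ lies in the cube. It passes through $X$ at time $\frac12$ and through $X+hv$ at time $\frac12+\frac h2$. So (5) holds. Now $\mu=\nu$, and Step 2 is unnecessary.

Steps 3–5 apply with $\gamma=c_0h^2/(2\rho^2)$. They give $D=\lfloor1/(\varepsilon\gamma)\rfloor$, which does not depend on $K$. The proof of Theorem 1(ii) then gives a $\delta$-accurate explainer, whose length is polynomial in $K$ by (1). ∎
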